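\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\title{Inconsistency Bounds the Mutual Information\\ of Langevin Training on Smooth Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information that a trained model holds about its training examples controls its generalization gap, but it is very hard to measure. The \emph{inconsistency} between runs on the same data is easy to measure. We show that the second quantity bounds the first for stochastic gradient Langevin dynamics with smooth $L$-Lipschitz losses and a sufficiently small constant step size $\eta$. Train for $T$ steps on $n$ examples at inverse temperature $\beta$, with Hessians bounded below by $-\kappa$. Removing one example changes the law of the last iterate by at most $O\big((\beta/n)^2N\log^2T\cdot(V+\eta L^2/\beta)\big)$ in KL divergence. Here $V$ is the run-to-run variance of that example's loss, averaged along training, and $N=O(1+\kappa\eta T+\beta\eta TL^2\log^2T/n^2)$. No mixing is assumed, and the dimension does not appear. For losses that are Lipschitz in the predicted probabilities, we obtain bounds on the mutual information and the expected generalization gap that are linear in inconsistency. Examples with time-dependent regularizers show that the factor $\log^2T$ is optimal for convex losses and that the linear growth in $\kappa\eta T$ is necessary.
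\end{abstract}

\section{Introduction}

Two networks trained on the same data with different random seeds make different predictions, and the size of the difference says a good deal about how they generalize \cite{NB20,JNBK22,JZ23,KKL26}. Johnson and Zhang \cite{JZ23} measured this difference by the KL divergence between the predicted probabilities and called it \emph{inconsistency}, $\C$. Building on \cite{XR17,RZ20}, they proved a bound on the expected generalization gap whose leading term is of order $\sqrt{(\C+\mathcal S)\,\I/n}$. The \emph{instability} $\mathcal S$ measures how the mean prediction varies between training sets, and $\I$ is the mutual information between the parameters and the data.

Their experiments show more than their theorem explains. In the settings they identified, inconsistency alone tracked the gap, and it did so roughly linearly. The theorem has a square root and two more unknowns. One of them requires several training sets. The other, $\I$, compares distributions on the whole parameter space, and they regarded it as out of practical reach for deep networks.

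This paper asks whether inconsistency already controls the information. For a general procedure it does not, since deterministic training is perfectly consistent and can memorize its data. There is, however, one setting in which the link is exact. In the Gibbs distribution at inverse temperature $\beta$, give one of the $n$ examples a variable weight. The Fisher information about that weight equals $(\beta/n)^2$ times the variance of the example's loss. This is the fluctuation--dissipation relation of equilibrium statistical mechanics. It says nothing about a finite training run, which may stop long before equilibrium.

We prove an inequality of the same form for stochastic gradient Langevin dynamics (SGLD) \cite{WT11} at finite times, with discrete steps and mini-batches, and for the complete removal of an example. Throughout, losses are smooth and Lipschitz, the step size is constant and below explicit limits, and inconsistency is measured along training. Our contributions are these.
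\begin{itemize}
\item For every training set and every example in it, we bound the leave-one-out KL divergence of the last iterate by the run-to-run variance of that example's loss, plus a one-step noise term (Theorem~\ref{thm:main}). Negative curvature enters the prefactor linearly.
\item For losses that are Lipschitz in the predicted probabilities, we deduce bounds on the mutual information and on the expected generalization gap that are linear in inconsistency. No other distribution-dependent quantity appears in them (Corollary~\ref{cor:incons}).
\item We prove lower bounds, allowing time-dependent regularizers. The prefactor is optimal up to a constant for convex losses over a specified range of training lengths, and up to logarithmic factors in general (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Theory}\label{sec:theory}

\paragraph{Notation}
Let $S=(z_1,\dots,z_n)$ be the training set, with $z_i=(x_i,y_i)$. Let $\Theta\subseteq\R^d$ be closed and convex, possibly all of $\R^d$, and let $\Pi$ be the Euclidean projection onto it. The training loss $\ell(\cdot,z)$ and the data-independent regularizers $R_t$ are twice continuously differentiable on $\R^d$. SGLD draws $\theta_0\in\Theta$ independently of the data and iterates
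\begin{equation}\label{eq:sgld}
\theta_t=\Pi\Big(\theta_{t-1}-\eta\nabla R_t(\theta_{t-1})-\frac{\eta}{b}\sum_{j\in B_t}\nabla\ell(\theta_{t-1},z_j)+\sigma\xi_t\Big),\qquad \sigma^2=\frac{2\eta}{\beta},
\end{equation}
for $t=1,\dots,T$. Each $B_t$ is a uniformly random $b$-element subset of $\{1,\dots,n\}$, each $\xi_t$ is standard Gaussian, and all are independent. Let $P_S$ be the law of $\theta_T$. Let $P_S^{\setminus i}$ be its law when the term $j=i$ is always dropped from \eqref{eq:sgld}; this law does not depend on $z_i$. Put
\[
\delta=\frac\beta n,\qquad \varepsilon=\delta\sigma L=\frac{2\eta L}{n\sigma},\qquad \Lambda=2+\lceil\ln T\rceil ,
\]
with $L$ as in (A1) below. Up to a constant, $\varepsilon^2=2\beta\eta L^2/n^2$ is the most that a single step can reveal about an example.

\paragraph{Assumptions}
For all $\theta\in\Theta$, all $z$ and all $t$:
\begin{enumerate}
\item[(A1)] $|\nabla\ell(\theta,z)|\le L$.
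\item[(A2)] The eigenvalues of $\nabla^2R_t(\theta)$ and of $\nabla^2R_t(\theta)+\nabla^2\ell(\theta,z)$ lie in $[-\kappa,1/\eta]$, where $\kappa\ge0$.
\item[(A3)] $\eta\kappa\le\frac12$, \ $50\Lambda\varepsilon\le1$, \ and \ $\sigma\ge2\sqrt\Lambda\,\eta L/b$.
\end{enumerate}
Each part of (A3) is an upper limit on $\eta$. The last part says that the injected noise exceeds the step contributed by one example. When $b=n$, it follows from the second part.

\paragraph{Inconsistency along training}
Let $m\le T$ be any positive integer such that
\begin{equation}\label{eq:block}
m\eta\kappa\le\tfrac12,\qquad 2500\,\Lambda^2\varepsilon^2m\le1 .
\end{equation}
Cut training into $N=\lceil T/m\rceil$ blocks at the checkpoints $t_k=\min\{km,T\}$. The largest admissible $m$ gives
\begin{equation}\label{eq:N}
N\le1+4\kappa\eta T+5000\,\Lambda^2\varepsilon^2T .
\end{equation}
For $t_{k-1}\le t<t_k$, write $t^-=t_{k-1}$ and $p_t=1/(N\Lambda(t_k-t))$. These weights sum to at most one. Define
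\begin{equation}\label{eq:V}
V_S(z)=\sum_{t=0}^{T-1}p_t\;\E\,\Var\big(\ell(\theta_t,z)\mid\theta_{t^-}\big).
\end{equation}
Here $S$ and $z$ are fixed, and only the randomness of training is averaged. Each term compares runs that branch from a shared checkpoint, as in the experiments of \cite{FDRC20}. It is at most the variance of $\ell(\theta_t,z)$ over fully independent runs. Define $V_S^{\setminus i}(z)$ in the same way for runs that omit $z_i$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $m$ satisfy \eqref{eq:block}. For every training set $S$ and every index $i$,
\begin{align}
\KL\big(P_S\,\|\,P_S^{\setminus i}\big)&\le150\,N\Lambda^2\big(\delta^2V_S(z_i)+\varepsilon^2\big),\label{eq:in}\\
\KL\big(P_S^{\setminus i}\,\|\,P_S\big)&\le150\,N\Lambda^2\big(\delta^2V_S^{\setminus i}(z_i)+\varepsilon^2\big).\label{eq:out}
\end{align}
\end{theorem}

Each left side compares two distributions on $\R^d$ that come from different training sets. Each right side involves one scalar function and one training set. Thus an example whose loss is reproducible across seeds throughout training cannot leave a strong trace anywhere in the final parameters, even in directions that do not affect that loss.

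Now let $z_1,\dots,z_n$ and a test example $z'$ be iid. Let $\I=I(\theta_T;S)$. For any measurable evaluation loss $\phi(\theta,z)\in[0,1]$, put
\[
\gap=\E\Big[\phi(\theta_T,z')-\frac1n\sum_{i=1}^n\phi(\theta_T,z_i)\Big],\qquad
V_\phi=\E\,\Var_{\theta\sim P_S^{\setminus n}}\,\phi(\theta,z_n).
\]
Let $V^{\rm in}=\E V_S(z_n)$ and $V^{\rm out}=\E V_S^{\setminus n}(z_n)$. The first is measured on a training example and the second on an unseen one.

\begin{theorem}\label{thm:gen}
Under the assumptions of Theorem~\ref{thm:main}, let $K=150N\Lambda^2(\delta^2V^{\rm out}+\varepsilon^2)$. Then
\[
\I/n\le150\,N\Lambda^2\big(\delta^2V^{\rm in}+\varepsilon^2\big),\qquad |\gap|\le4\sqrt{KV_\phi}+2K .
\]
If in addition $2500\Lambda^2\varepsilon^2T\le1$, then $\I/n\le10K$.
\end{theorem}

To remove the labels, let $f(\theta,x)$ be the vector of predicted probabilities. Let $\C_t^{\rm in}$ and $\C_t^{\rm out}$ be the value of
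\[
\E\,\KL\big(f(\theta_t,x_n)\,\|\,f(\theta'_t,x_n)\big)
\]
for two independent runs on the same $S$ that, respectively, use and omit $z_n$. So $\C_t^{\rm out}$ is the inconsistency of \cite{JZ23}, on unseen unlabeled inputs, for the procedure that uses $n-1$ examples and stops at step $t$. Write $\bar\C=\sum_tp_t\C_t$ in both cases.

\begin{corollary}\label{cor:incons}
In the setting of Theorem~\ref{thm:gen}, suppose that $|\ell(\theta,z)-\ell(\theta',z)|\le\frac\gamma2\|f(\theta,x)-f(\theta',x)\|_1$ for all $\theta,\theta'\in\Theta$ and $z=(x,y)$, and that $\phi$ satisfies the same condition. With $\alpha=\delta\Lambda\sqrt N$,
\begin{align*}
\I/n&\le150\,\alpha^2\Big(\frac{\gamma^2}{4}\,\bar\C^{\rm in}+\sigma^2L^2\Big),\\
|\gap|&\le(49\alpha+300\alpha^2)\Big(\frac{\gamma^2}{4}\max\{\bar\C^{\rm out},\C_T^{\rm out}\}+\sigma^2L^2\Big).
\end{align*}
If $2500\Lambda^2\varepsilon^2T\le1$, the first bound also holds with $\bar\C^{\rm out}$ in place of $\bar\C^{\rm in}$ and $1500$ in place of $150$.
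\end{corollary}

The proofs are in Appendices~\ref{app:main} and~\ref{app:gen}. The Lipschitz condition is the one used in \cite{JZ23}. Cross-entropy satisfies it with $\gamma=1/p$ if all predicted probabilities are at least $p$.

As an illustration, take the Bayesian temperature $\beta=n$. One block suffices whenever $\eta T\le\min\{1/(2\kappa),\,n/(5000\Lambda^2L^2)\}$. In that range, both $\I/n$ and the gap are
\[
O\Big(\Lambda^2\big(\gamma^2\max\{\bar\C^{\rm out},\C_T^{\rm out}\}+\eta L^2/n\big)\Big).
\]

\paragraph{Idea of the proof}
We vary the weight of $z_i$ from $0$ to $1$. The response of a statistic $g(\theta_T)$ to this weight is a sum of inner products between $\nabla\ell(\theta_t,z_i)$ and the back-propagated gradient of $g$. Bounding each product by the two norms gives the usual dependence on $T$. We use instead that the variance of $\ell(\theta_t,z_i)$ dominates the total squared length of \emph{its own} back-propagated gradient. Small variance therefore means that this gradient dies out quickly. Under a sequence of contractions, a short-lived vector is nearly orthogonal to a long-lived one, and Lemma~\ref{lem:hilbert} quantifies this with only a logarithmic loss. The resulting inequality, applied to the squared loss, also shows that the averaged variance changes by at most a factor of two as the weight moves. It is therefore enough to measure the variance at one end.

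\paragraph{Relation to gradient-norm bounds}
Most information bounds for SGLD add one term per step. The terms are of order $\varepsilon^2$ in \cite{MWZZ18}; see also \cite{PJL18}. Later work replaced $L^2$ by observed gradient norms or gradient discrepancies \cite{LLQ20,NHDKR19,HNKRD20,TJMSP24}. These sums bound the information in the whole trajectory, including what the last iterate has forgotten.

Theorem~\ref{thm:main} recovers the rate $\varepsilon^2T$ up to the factor $\Lambda^2$. Indeed, for $b=n$, inequality \eqref{eq:varbounds} below bounds each expected variance in \eqref{eq:V} by $2e\sigma^2m\,\E|\nabla\ell(\theta_t,z)|^2$, and $Nm\le2T$. For $b<n$ the same is true of the smaller conditional variances that the proof actually uses. There is no inequality in the other direction: for a strongly convex quadratic objective, the variance stays bounded as $m$ grows.

\paragraph{Relation to time-uniform bounds}
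Bounds that do not grow with $T$ are known under strong convexity or dissipativity \cite{CYS21,FF23} and for domains of bounded diameter \cite{AT22,CL24}. They depend on a global mixing rate or on the diameter. Theorem~\ref{thm:main} depends on neither. Harel et al.\ \cite{HWVSS25} bound the information of continuous-time Langevin dynamics by $\beta$ times the initial loss, which is of order $n$ when $\beta=n$. In the illustration above, our bound is $o(n)$ as soon as $\Lambda^2(\gamma^2\bar\C^{\rm out}+\eta L^2/n)\to0$. Their bound needs no curvature condition, so neither result implies the other.

\paragraph{Relation to fluctuation--dissipation}
For Gibbs distributions, Watanabe \cite{W10} related the gap asymptotically to the posterior variance of the loss, and Aminian et al.\ \cite{ABTRW21} expressed it exactly as a symmetrized KL information. Away from equilibrium, fluctuation--response inequalities \cite{DS20,VVBS26} bound a squared response by the variance of the observed statistic times an information cost of the perturbation. Theorem~\ref{thm:main} bounds that cost itself, for the final state, by the variance of the perturbing loss. We are not aware of an earlier finite-time bound of this kind.

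\section{Tightness and scope}

We examine the two parts of the bound, $\delta^2V$ and $N\Lambda^2$, and then describe its uses. The proofs are in Appendix~\ref{app:lower}.

\subsection{On the quantity $\delta^2V$}

For linear losses with a fixed convex quadratic regularizer, the variance determines the divergence up to a factor of four. This holds at every time and for every spectrum.

\begin{proposition}\label{prop:quad}
Let $b=n$ and $\Theta=\R^d$, and fix $\theta_0$. Let $\ell$ be linear in $\theta$, and let $R_t(\theta)=\frac12\theta^\top\mathsf H\theta$ with $0\preceq\eta\mathsf H\preceq I$. Then
\[
\tfrac18\,\delta^2\,\Var\,\ell(\theta_T,z_i)\le\KL\big(P_S\|P_S^{\setminus i}\big)\le\tfrac12\,\delta^2\,\Var\,\ell(\theta_T,z_i).
\]
\end{proposition}

\subsection{On the factor $N\Lambda^2$}

In view of Proposition~\ref{prop:quad} and the Gibbs identity, one might hope to replace $N\Lambda^2$ by a constant. This is impossible, even if the averaged variance is replaced by the largest one.

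\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,\beta,\eta,L$ be arbitrary and positive, and let $T\ge12$ and $0\le\eta\kappa\le\frac12$. Take $b=n$, $\Theta=\R^d$ and $\theta_0=0$, with $d$ chosen below.

(a) There are a data distribution, a linear loss and time-dependent quadratic regularizers satisfying (A1) and (A2) for which the following holds. The number $V^*=\max_{t\le T}\Var\,\ell(\theta_t,z)$ is the same for all $S$ and $z$, whether or not an example is omitted. Both divergences in Theorem~\ref{thm:main}, for all $S$ and $i$, are at least
\[
c\,(\ln^2T+\kappa\eta T)\,(\delta^2V^*+\varepsilon^2).
\]
So is $\I/n$, and so is $\gap^2/V_\phi$ for some evaluation loss $\phi$.

(b) If $\varepsilon\le1$ and $\varepsilon^2T\ge100$, there are a one-dimensional problem satisfying (A1) and (A2), with a linear loss and a fixed convex regularizer, and a training set $S$ such that
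\[
\KL\big(P_S^{\setminus n}\|P_S\big)\ge c\,\varepsilon^2T\,(\delta^2V^*+\varepsilon^2).
\]
Here $V^*=\max_{t\le T}\Var\,\ell(\theta_t,z_n)$ for the run that omits $z_n$.
\end{theorem}

When $\kappa=0$ and $2500\Lambda^2\varepsilon^2T\le1$, we may take $N=1$, and part (a) matches Theorem~\ref{thm:main} up to a constant. In general, each of the three terms of \eqref{eq:N} is needed in \eqref{eq:out}, up to logarithmic factors.

The two constructions behind part (a) show how information escapes the variance. With negative curvature, training can repeatedly copy the effect of an example into a coordinate that the loss does not see. With convexity it can only move that effect through a delay line, where fresh noise wears it down, and the gain is logarithmic.

\subsection{Consequences for measurement and for networks}

\paragraph{Memorization}
By Pinsker's inequality, removing $z_i$ changes the mean of any $[0,1]$-valued statistic of $\theta_T$ by at most $(75N\Lambda^2(\delta^2V_S(z_i)+\varepsilon^2))^{1/2}$. This covers the advantage of every test for the presence of $z_i$, and also the memorization score of \cite{F20}.

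To estimate $V_S(z_i)$, train once and rerun each block from its checkpoint with fresh randomness, obtaining iterates $\theta'_t$. Then $\frac12\sum_tp_t(\ell(\theta_t,z_i)-\ell(\theta'_t,z_i))^2$ is unbiased for $V_S(z_i)$. The same $2T$ gradient steps serve all $n$ examples, and no example has to be left out.

\paragraph{Networks}
Any smooth network with a smooth loss satisfies (A1) and (A2) on compact parameter and example sets once $\eta$ is small. Wide networks can have small $\kappa$ on all of $\R^d$, as observed in \cite{RK21}. Take the logistic loss and the logit $M^{-1/2}\sum_{j\le M}\pm s(\theta_j\cdot x)$, with fixed signs, $|x|\le1$ and $|s'|,|s''|\le1$. Without a regularizer and with $\eta\le\frac45$, (A1) and (A2) hold with $L=1$ and $\kappa=M^{-1/2}$. The variances in \eqref{eq:V} are then at most those of the logit, which need no labels.

\section{Limitations and discussion}

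Our results concern SGLD with isotropic noise and a constant step size. The experiments of \cite{JZ23} mostly use momentum SGD without injected noise, often with iterate averaging or decaying step sizes. We do not claim a theorem for those procedures. Some dependence on the noise level is unavoidable, because gradient descent from a fixed point has zero inconsistency.

The bounds use inconsistency along training, whereas \cite{JZ23} measured it at the end. The numerical constants are large, and $\kappa$ and $\gamma$ are worst-case quantities over $\Theta$ that may be large for deep networks. The generalization bound holds in expectation, and we have run no experiments.

The lower bound in Theorem~\ref{thm:lower}(a) uses time-dependent regularizers. We do not know whether $\log^2T$ is needed for a fixed convex objective. For $\kappa>0$, a logarithmic gap remains between the upper and lower bounds.

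\section{Conclusion}

For constant-step SGLD on smooth Lipschitz losses, the variability of an example's loss across seeds limits what the final parameters can reveal about that example. Under the conditions of Corollary~\ref{cor:incons}, inconsistency therefore bounds the mutual information in the analysis of Johnson and Zhang. It also gives a linear bound on the generalization gap, with no instability term.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $H_k=\sum_{j=1}^k1/j$, so that $H_k\le\Lambda$ for $k\le T$. Write $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $\Hel^2(P,Q)\le\KL(P\|Q)$.

\subsection{An inequality for products of contractions}

The next lemma is the core of the argument. Its telescoping step is the defect decomposition used in dilation theory \cite{SF70}. The estimate is related in spirit to bounds on the variance of a sum through conditional expectations \cite{MW00}.

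\begin{lemma}\label{lem:hilbert}
Let $A_1,\dots,A_{k-1}$ be linear contractions of a real Hilbert space. Let $v_0,\dots,v_{k-1}$ satisfy $v_{s-1}=A_sv_s$, and let $a_0,\dots,a_{k-1}$ be arbitrary. Put $a_{r,s}=A_{r+1}\cdots A_sa_s$ for $r\le s$, with $a_{s,s}=a_s$, and
\[
M^2=\sum_{s=0}^{k-1}\|v_s\|^2,\qquad W_s=\sum_{r=0}^s\|a_{r,s}\|^2 .
\]
Then
\[
\sum_{s=0}^{k-1}|\langle v_s,a_s\rangle|\le M\Big(H_k\sum_{s=0}^{k-1}\frac{W_s}{k-s}\Big)^{1/2},\qquad
\sum_{s=1}^{k-1}\big(\|v_s\|^2-\|v_{s-1}\|^2\big)^{1/2}\le M\sqrt{H_k}.
\]
\end{lemma}

\begin{proof}
Define $[u,u']_0=\langle u,u'\rangle$ and $[u,u']_r=\langle u,u'\rangle-\langle A_ru,A_ru'\rangle$ for $r\ge1$. These symmetric forms are positive semidefinite. Put $\lambda_r=[v_r,v_r]_r^{1/2}$ and $\chi_{r,s}=[a_{r,s},a_{r,s}]_r^{1/2}$. Telescoping gives
\[
\langle v_s,a_s\rangle=\sum_{r=0}^s[v_r,a_{r,s}]_r,\qquad
\sum_{r=0}^{k-1}(k-r)\lambda_r^2=M^2,\qquad
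\sum_{r=0}^s(s-r+1)\chi_{r,s}^2=W_s .
\]
The second identity and the Cauchy--Schwarz inequality give $\sum_r\lambda_r\le M\sqrt{H_k}$, which proves the second claim. The other two identities give
\[
|\langle v_s,a_s\rangle|\le\sum_{r\le s}\lambda_r\chi_{r,s}\le W_s^{1/2}\Big(\sum_{r\le s}\frac{\lambda_r^2}{s-r+1}\Big)^{1/2}.
\]
Sum over $s$ and apply Cauchy--Schwarz with weights $k-s$. The first claim follows because
\[
\sum_{s=0}^{k-1}(k-s)\sum_{r\le s}\frac{\lambda_r^2}{s-r+1}\le\sum_{r=0}^{k-1}(k-r)\lambda_r^2\sum_{s=r}^{k-1}\frac1{s-r+1}\le H_kM^2.\qedhere
\]
\end{proof}

\subsection{One step of training}

Fix $S$ and $i$. Write $\ell(\theta)=\ell(\theta,z_i)$, $q=b/n$ and $\rho=1+\eta\kappa$. By \eqref{eq:block}, $\rho^m\le\sqrt e$. Multiply the term $j=i$ in \eqref{eq:sgld} by a weight $w\in[0,1]$, so that $w=1$ gives $P_S$ and $w=0$ gives $P_S^{\setminus i}$.

Generate each batch as follows. Draw a uniform $(b-1)$-element set of indices other than $i$, and one further uniform spare index outside this set and different from $i$. Toss an independent coin $c_t$ with success probability $q$. Complete the batch with $i$ on success and with the spare index otherwise. If $b=n$, no spare index is needed. Let $\omega$ collect the sets and spare indices of all steps. Until Lemma~\ref{lem:kl}, we condition on $\omega$ but not on the coins.

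Given $\theta_{t-1}=\theta\in\Theta$, the iterate $\tilde\theta_t$ before projection has density
\[
\pi_w=q\,\nu_w+(1-q)\,\nu_* .
\]
Here $\nu_w$ and $\nu_*$ are Gaussian densities with covariance $\sigma^2I$, and only $\nu_w$ depends on $w$. The derivative of its mean in $w$ is $-(\eta/b)\nabla\ell(\theta)$. The means of $\nu_*$ and of all the $\nu_w$ lie in one ball of radius $\eta L/b$. By (A3), this ball has diameter at most $\sigma/\sqrt\Lambda$.

The Jacobian of each mean with respect to $\theta$ is $I$ minus $\eta$ times a convex combination of the matrices in (A2). It is therefore symmetric, with eigenvalues in $[0,\rho]$.

The following estimates are of a standard kind. Part (iv) is a version of the moment bound for the subsampled Gaussian mechanism \cite{A16}.

\begin{lemma}\label{lem:step}
For $w,w'\in[0,1]$:
\begin{enumerate}
\item[(i)] $\int\nu_w^2/\pi_w\le2$;
\item[(ii)] $\|\partial_w\pi_w/\pi_{w'}\|_{L^r(\pi_{w'})}\le\sqrt{er}\,\varepsilon$ for integers $2\le r\le\Lambda$;
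\item[(iii)] $\Var_{\pi_w}g\le2\sigma^2\,\E_{\pi_w}|\nabla g|^2$ for locally Lipschitz $g$;
\item[(iv)] $\int\pi_w^\Lambda/\pi_{w'}^{\Lambda-1}\le1+8\Lambda^2\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be Gaussian densities with covariance $\sigma^2I$ whose means $\mu$ and $\mu-\sigma h$ lie in the ball above. Then $|h|^2\le1/\Lambda$. Complete the square in the variable $\xi=(\tilde\theta-\mu)/\sigma$. This shows that $\nu^r/\nu'^{\,r-1}$ is $e^{r(r-1)|h|^2/2}$ times the law $\mathcal N((r-1)h,I)$ of $\xi$. Hence $\int\nu^2/\nu'\le e^{1/2}\le2$. Also, for $u\in\R^d$ and $2\le r\le\Lambda$,
\[
\Big(\int\frac{|u\cdot\nabla_\mu\nu|^r}{\nu'^{\,r-1}}\Big)^{1/r}\le e^{(r-1)|h|^2/2}\,\frac{|u|}{\sigma}\big(\sqrt r+(r-1)|h|\big)\le\frac{2\sqrt{er}\,|u|}{\sigma},
\]
because $u\cdot\nabla_\mu\nu=\nu\,(u\cdot\xi)/\sigma$. By convexity of $t\mapsto t^{1-r}$, both bounds remain true when $\nu'$ is replaced by a mixture of such densities. This proves (i). Taking $u=-q(\eta/b)\nabla\ell(\theta)$ proves (ii).

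For (iii), the Gaussian Poincar\'e inequality bounds the variance within the two components by $\sigma^2\E_{\pi_w}|\nabla g|^2$. The variance between them is $q(1-q)(\E_{\nu_w}g-\E_{\nu_*}g)^2$. Move the mean along the segment that joins the two means, whose length is at most $\sigma$. Every intermediate Gaussian $\nu$ satisfies $\int\nu^2/\pi_w\le2$, so $(\E_\nu|\nabla g|)^2\le2\E_{\pi_w}|\nabla g|^2$. The variance between components is thus at most $\frac12\sigma^2\E_{\pi_w}|\nabla g|^2$.

For (iv), put $X=\pi_w/\pi_{w'}-1$, which has mean zero under $\pi_{w'}$. By (ii) and Minkowski's inequality, $\|X\|_r\le\sqrt{er}\,\varepsilon$. Using $r^r\le e^rr!$ and $\Lambda\varepsilon\le1/50$,
\[
\E(1+X)^\Lambda\le1+\sum_{r=2}^\Lambda\frac{\Lambda^r}{r!}(er)^{r/2}\varepsilon^r\le1+\sum_{r\ge2}\frac{(e\Lambda\varepsilon)^r}{\sqrt{r!}}\le1+8\Lambda^2\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Response and variance within a block}

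Consider one block. Renumber its steps from $1$, and fix its starting point $\theta_0\in\Theta$. Expectations refer to the chain with weight $w$. For $k$ between $1$ and the length of the block, put
\[
U_s(w)=\Var\,\ell(\theta_s)+\sigma^2L^2,\qquad \Psi_k(w)=\sum_{s=0}^{k-1}\frac{U_s(w)}{k-s}.
\]
Note that $\Psi_k\ge\sigma^2L^2$.

Let $\F_s$ be generated by the coins and Gaussian vectors up to step $s$. Let $J_s$ be the Jacobian, at $\theta_{s-1}$, of the mean selected by the coin $c_s$. Let $D_s$ be the Jacobian of $\Pi$ at $\tilde\theta_s$. The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. Hence $D_s$ exists almost surely and is symmetric, with $0\preceq D_s\preceq I$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square-integrable random vectors in $\R^d$.

Let $\mathcal G$ be the class of $C^1$ functions whose gradients grow at most linearly on $\Theta$. For $g\in\mathcal G$, put $g_s(\theta)=\E[g(\theta_k)\mid\theta_s=\theta]$ and $u_s=\nabla g_s(\theta_s)$. The function $g_{s-1}$ is obtained by smoothing $g_s\circ\Pi$ with a Gaussian, composing with the two mean maps, and averaging over the coin. By backward induction, $g_s\in\mathcal G$ and
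\begin{equation}\label{eq:backprop}
u_{s-1}=\E[J_sD_su_s\mid\F_{s-1}].
\end{equation}
The next lemma is a discrete form of the local Poincar\'e inequality and its reverse \cite{BGL14}.

\begin{lemma}\label{lem:var}
For $g\in\mathcal G$,
\begin{equation}\label{eq:varbounds}
\frac{\sigma^2}{\rho^2}\sum_{s=0}^{k-1}\|u_s\|^2\le\Var\,g(\theta_k)\le2e\,\sigma^2m\;\E|\nabla g(\theta_k)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The sequence $g_s(\theta_s)$ is a martingale, so $\Var\,g(\theta_k)=\sum_{s=1}^k\E\,\Var(g_s(\theta_s)\mid\F_{s-1})$.

For standard Gaussian $\xi$, Bessel's inequality and integration by parts give $\Var\,h(\xi)\ge|\E\,\xi h(\xi)|^2=|\E\nabla h(\xi)|^2$. Apply this conditionally on $\F_{s-1}$ and $c_s$, which together determine $J_s$. By \eqref{eq:backprop} and Jensen's inequality, the $s$th term is at least
\[
\sigma^2\big\|\E[D_su_s\mid\F_{s-1},c_s]\big\|^2\ge\sigma^2\rho^{-2}\|u_{s-1}\|^2 .
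\]
By Lemma~\ref{lem:step}(iii) and \eqref{eq:backprop}, the same term is at most $2\sigma^2\|u_s\|^2\le2\sigma^2\rho^{2m}\|u_k\|^2$.
\end{proof}

\begin{lemma}[Response inequality]\label{lem:response}
If $g\in\mathcal G$, or if $g$ is bounded and measurable, then
\[
\big|\partial_w\E\,g(\theta_k)\big|\le5\delta\,\big(\Lambda\,\Psi_k(w)\,\Var\,g(\theta_k)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The joint density of $\tilde\theta_1,\dots,\tilde\theta_k$ is a product of the densities $\pi_w$, and $w$ shifts their Gaussian means by bounded amounts. We may therefore differentiate under the integral. The derivative is the expectation of $g(\theta_k)$ times a square-integrable score. Both sides of the claim are thus continuous in $g$ for the $L^2$ norm under the law of $\theta_k$, and it suffices to treat $g\in\mathcal G$. Put $\varsigma^2=\Var\,g(\theta_k)$. The product rule gives
\[
\partial_w\E\,g(\theta_k)=\sum_{s=1}^kE_s,\qquad E_s=\E\int(g_s\circ\Pi)\;\partial_w\pi_w(\,\cdot\mid\theta_{s-1}).
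\]

\emph{The last step.} Since $\int\partial_w\pi_w=0$, we may subtract $\E g(\theta_k)$ from $g$. Cauchy--Schwarz and Lemma~\ref{lem:step}(ii) then give
\begin{equation}\label{eq:last}
|E_k|\le\sqrt{2e}\,\varepsilon\varsigma\le\sqrt{2e}\,\delta\varsigma\sqrt{\Lambda\Psi_k}.
\end{equation}

\emph{The earlier steps.} Put $a_s=\nabla\ell(\theta_s)$ and $\hat a_s=(\nu_w/\pi_w)(\tilde\theta_s)\,a_{s-1}$, where the densities are those of step $s$ given $\theta_{s-1}$. Integration by parts and Lemma~\ref{lem:step}(i) give
\[
E_s=-\frac\eta n\langle D_su_s,\hat a_s\rangle,\qquad \E[\hat a_s\mid\F_{s-1}]=a_{s-1},\qquad \|\hat a_s\|\le\sqrt2\,L .
\]
Define the contractions $A_su=\rho^{-1}\E[J_sD_su\mid\F_{s-1}]$, and put $v_s=\rho^{-(k-1-s)}u_s$ for $0\le s<k$. By \eqref{eq:backprop}, $v_{s-1}=A_sv_s$. Apply the lower bound in \eqref{eq:varbounds} to $g(\theta_k)$ and to $\ell(\theta_s)$. In the notation of Lemma~\ref{lem:hilbert}, this yields
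\[
M\le\frac{\rho\varsigma}{\sigma},\qquad W_s\le L^2+\frac{\rho^2}{\sigma^2}\Var\,\ell(\theta_s)\le\frac{\rho^2}{\sigma^2}U_s .
\]
Since $v_{s-1}$ is $\F_{s-1}$-measurable,
\[
\langle D_sv_s,\hat a_s\rangle=\langle v_{s-1},a_{s-1}\rangle+\langle D_sv_s-v_{s-1},\hat a_s\rangle .
\]
A self-adjoint operator $Q$ with $0\preceq Q\preceq I$ satisfies $\|u-Qu\|^2\le\|u\|^2-\|Qu\|^2$. Use this first for multiplication by $J_s/\rho$ and then for conditional expectation given $\F_{s-1}$. We obtain
\[
\|D_sv_s-v_{s-1}\|^2\le2\big(\|D_sv_s\|^2-\|v_{s-1}\|^2\big)\le2\big(\|v_s\|^2-\|v_{s-1}\|^2\big).
\]
The two parts of Lemma~\ref{lem:hilbert} now give
\[
\sum_{s=1}^{k-1}|E_s|\le\frac\eta n\,\rho^{k-2}M\sqrt\Lambda\Big(\frac{\rho\sqrt{\Psi_k}}{\sigma}+2L\Big)\le\frac{3\eta\rho^k}{n\sigma^2}\,\varsigma\sqrt{\Lambda\Psi_k}\le\frac{3\sqrt e}{2}\,\delta\varsigma\sqrt{\Lambda\Psi_k}.
\]
Here we used $\sigma L\le\sqrt{\Psi_k}$ and $\eta/(n\sigma^2)=\delta/2$. Add \eqref{eq:last} and note that $\frac32\sqrt e+\sqrt{2e}<5$.
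\end{proof}

Lemma~\ref{lem:response} involves variances at intermediate weights, which no actual run produces. The next lemma removes them.

\begin{lemma}\label{lem:compare}
Let $Q_w$ be the law of $\theta_k$. For all $w,w_0\in[0,1]$,
\[
\Psi_k(w)\le2\Psi_k(w_0)\qquad\text{and}\qquad \Hel^2(Q_0,Q_1)\le\tfrac{25}{2}\,\delta^2\Lambda\,\Psi_k(w_0).
\]
\end{lemma}

\begin{proof}
Fix $w$ and $s\ge1$. Let $g=(\ell-c)^2\in\mathcal G$, with the constant $c$ frozen at the current value of $\E\,\ell(\theta_s)$. Then $U_s'(w)=\partial_w\E\,g(\theta_s)$. The upper bound in \eqref{eq:varbounds} gives $\Var\,g(\theta_s)\le8e\sigma^2L^2m\,U_s$. So Lemma~\ref{lem:response}, with horizon $s$, gives
\[
|U_s'|\le5\sqrt{8e}\;\varepsilon\,(m\Lambda\,\Psi_sU_s)^{1/2}.
\]
Also $U_0'=0$. The identity $\frac1{(s-r)(k-s)}=\frac1{k-r}\big(\frac1{s-r}+\frac1{k-s}\big)$ shows that
\[
\sum_{s=1}^{k-1}\frac{\Psi_s}{k-s}=\sum_{r=0}^{k-2}U_r\sum_{r<s<k}\frac1{(s-r)(k-s)}\le2\Lambda\Psi_k .
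\]
By Cauchy--Schwarz and \eqref{eq:block},
\[
|\Psi_k'|\le20\sqrt e\;\varepsilon\Lambda\sqrt m\;\Psi_k\le\tfrac25\sqrt e\;\Psi_k\le(\ln2)\,\Psi_k .
\]
Integrating over $w$ proves the first claim.

For the second, take a finite measurable partition of $\Theta$, with cell probabilities $r_j(w)$ under $Q_w$. The laws $Q_w$ have the same null sets, so we may assume that every $r_j$ is positive. At a given $w$, apply Lemma~\ref{lem:response} to the function equal to $r_j'/r_j$ on cell $j$. This gives
\[
4\sum_j\big(\partial_w\sqrt{r_j}\big)^2=\sum_j\frac{(r_j')^2}{r_j}\le25\delta^2\Lambda\Psi_k(w)\le50\delta^2\Lambda\Psi_k(w_0).
\]
Integrate over $w$. The claim follows because $\Hel^2$ is the supremum of its values on finite partitions.
\end{proof}

\subsection{From Hellinger distance to KL divergence}

\begin{lemma}\label{lem:kl}
Run $k\le T$ steps with weights $w$ and $w'$ from the same initial distribution, either conditionally on $\omega$ or not. Let $Q$ and $Q'$ be the laws of the last iterate. If $2500\Lambda^2\varepsilon^2k\le1$, then
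\[
\KL(Q\|Q')\le9\,\Hel^2(Q,Q')+18\Lambda^2\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Let $X=dQ/dQ'$, and let $\psi(t)=t^\Lambda-1-\Lambda(t-1)$, which is nonnegative for $t\ge0$. Apply Lemma~\ref{lem:step}(iv) step by step to the likelihood ratio of the paths, and then use Jensen's inequality. This gives
\[
\E_{Q'}\psi(X)\le(1+8\Lambda^2\varepsilon^2)^k-1\le9\Lambda^2\varepsilon^2k .
\]
We have $\KL(Q\|Q')\le\E_{Q'}(X-1)^2$. For $t\le4$, $(t-1)^2\le9(\sqrt t-1)^2$. For $t>4$, we have $t^{\Lambda-1}\ge2\Lambda$ and hence $\psi(t)\ge t^\Lambda/2$. Therefore $(t-1)^2\le2\cdot4^{2-\Lambda}\psi(t)\le2\psi(t)/T$ in this range. Take expectations and use $k\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_0\in\{0,1\}$. Consider a block of length $k\le m$, given $\omega$ and its starting point. By Lemmas~\ref{lem:compare} and~\ref{lem:kl},
\[
\KL(Q_{w_0}\|Q_{1-w_0})\le113\,\delta^2\Lambda\Psi_k(w_0)+18\Lambda^2\varepsilon^2\le113\,\delta^2\Lambda\sum_{s=0}^{k-1}\frac{\Var\,\ell(\theta_s)}{k-s}+131\Lambda^2\varepsilon^2,
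\]
where the variances are taken at weight $w_0$.

The divergence between the two laws of $\theta_T$ is at most the divergence between the two laws of $(\omega,\theta_{t_0},\dots,\theta_{t_N})$. By the chain rule, the latter is the sum of the $N$ block divergences, averaged under the chain with weight $w_0$. Finally,
\[
\E\,\Var\big(\ell(\theta_t)\mid\theta_{t^-},\omega\big)\le\E\,\Var\big(\ell(\theta_t)\mid\theta_{t^-}\big).
\]
The choice $w_0=1$ gives \eqref{eq:in}, and $w_0=0$ gives \eqref{eq:out}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:gen} and Corollary~\ref{cor:incons}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We use the standard leave-one-out bound on mutual information \cite{FS18}. Since the examples are independent and $P_S^{\setminus i}$ does not depend on $z_i$,
\[
\I\le\sum_{i=1}^nI\big(\theta_T;z_i\mid(z_j)_{j\ne i}\big)\le\sum_{i=1}^n\E\,\KL\big(P_S\|P_S^{\setminus i}\big).
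\]
The terms are equal by symmetry, so \eqref{eq:in} proves the first claim. By \eqref{eq:out}, $\E\,\Hel^2(P_S,P_S^{\setminus n})\le K$. If $2500\Lambda^2\varepsilon^2T\le1$, Lemma~\ref{lem:kl} with $k=T$ therefore gives $\I/n\le9K+18\Lambda^2\varepsilon^2\le10K$.

For the gap, let $P,Q$ have densities $p,p'$ with respect to a common measure, and let $g$ take values in $[0,1]$. Integrate $g-\E_Qg$ against
\[
p-p'=2\sqrt{p'}\,(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2 .
\]
This gives the familiar inequality
\begin{equation}\label{eq:hel}
|\E_Pg-\E_Qg|\le2\,\Hel(P,Q)\sqrt{\Var_Qg}+\Hel^2(P,Q).
\end{equation}
Take $P=P_S$ and $Q=P_S^{\setminus n}$. Both $z_n$ and $z'$ are independent of $Q$ and have the same distribution. By symmetry of the training examples,
\[
\gap=\E\big[(\E_P-\E_Q)\phi(\cdot,z')\big]-\E\big[(\E_P-\E_Q)\phi(\cdot,z_n)\big].
\]
By \eqref{eq:hel} and Cauchy--Schwarz, each term is at most $2\sqrt{KV_\phi}+K$ in absolute value.
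\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incons}]
For independent runs on the same data, the Lipschitz condition and Pinsker's inequality give
\[
\Var\,\ell(\theta_t,z)=\tfrac12\E\big(\ell(\theta_t,z)-\ell(\theta'_t,z)\big)^2\le\frac{\gamma^2}{4}\,\E\,\KL\big(f(\theta_t,x)\|f(\theta'_t,x)\big).
\]
The same holds for $\phi$. Hence $V^{\rm in}$, $V^{\rm out}$ and $V_\phi$ are at most $\gamma^2/4$ times $\bar\C^{\rm in}$, $\bar\C^{\rm out}$ and $\C_T^{\rm out}$, respectively. Substitute these bounds in Theorem~\ref{thm:gen}, and use $\varepsilon^2=\delta^2\sigma^2L^2$ and $4\sqrt{150}<49$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:quad} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Diagonalize $I-\eta\mathsf H$, with eigenvalues $\lambda_j\in[0,1]$. Let $a_j$ be the coordinates of $\nabla\ell(\cdot,z_i)$ in this basis. Put $Y_j=\sum_{s=0}^{T-1}\lambda_j^s$ and $G_j=\sum_{s=0}^{T-1}\lambda_j^{2s}$. The two laws are Gaussian with independent coordinates. Coordinate $j$ has variance $\sigma^2G_j$ under both, and its means differ by $\eta a_jY_j/n$. The divergence is therefore $\frac18\delta^2\sigma^2\sum_ja_j^2Y_j^2/G_j$. The variance of the loss is $\sigma^2\sum_ja_j^2G_j$. It remains to note that $G_j\le Y_j\le(1+\lambda_j)G_j\le2G_j$.
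\end{proof}

Below, $c$ denotes positive absolute constants. For a vector $a$ and symmetric matrices $J_1,\dots,J_T$, define
\[
Y=\sum_{s=1}^Ta\cdot J_{s+1}\cdots J_Ta,\qquad G_t=\sum_{s=1}^t|J_{s+1}\cdots J_ta|^2,\qquad G=\max_{1\le t\le T}G_t .
\]
Empty products are the identity, so $G_t\ge|a|^2$. We call $a,\ J_ta,\ J_{t-1}J_ta,\dots$ the \emph{backward orbit} from time $t$.

\begin{lemma}\label{lem:matrices}
If $T\ge12$ and $0\le\eta\kappa\le\frac12$, there are $a\ne0$ and symmetric matrices $0\preceq J_t\preceq(1+\eta\kappa)I$ such that $Y^2\ge c\,(\ln^2T+\kappa\eta T)\,G^2$.
\end{lemma}

\begin{proof}
We give two constructions and use the second when $\kappa\eta T>\ln^2T$. In each, we list the matrices in the order $J_T,J_{T-1},\dots$ and set the unlisted ones to zero. All entries are nonnegative, so every term of $Y$ is nonnegative.

\emph{A delay line made of orthogonal projections.}
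Let $k=\lfloor\sqrt{T/3}\rfloor\ge2$ and $\tau=\pi/(2k)$. On $\R^k$, let $O$ be the cyclic left shift and $E=\mathrm{diag}(1,\dots,1,0)$. Then $Z=EO$ is the left shift that discards the first entry. For $0\le p\le k$, define isometries $\R^k\to\R^{3k}$ by
\begin{align*}
W_pu&=(\cos(p\tau)\,u,\ \sin(p\tau)\,u,\ 0),\\
W_{k+p}u&=(0,\ \cos(p\tau)\,u,\ \sin(p\tau)\,u),\\
W_{2k+p}u&=(\sin(p\tau)\,Ou,\ 0,\ \cos(p\tau)\,u).
\end{align*}
They satisfy $W_{p+1}^\top W_p=(\cos\tau)I$ for $0\le p<3k$, and $W_{3k}=W_0O$. A \emph{cycle} is the list of $3k$ orthogonal projections
\[
W_1W_1^\top,\ \dots,\ W_{3k-1}W_{3k-1}^\top,\ W_0EW_0^\top .
\]
Use $k$ cycles, and let $a=W_0h$ with $h=(1,\frac12,\dots,\frac1k)$.

After $j$ cycles and $p<3k$ further steps, the backward orbit from time $T$ is at $(\cos\tau)^{3kj+p}\,W_pZ^jh$. Since $\cos\tau\ge e^{-\tau^2}$, the scalar factor is at least $e^{-3\pi^2/4}$. Keeping only the terms with $p\le k/2$ gives
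\[
Y\ge ck\sum_{j=0}^{k-1}h\cdot Z^jh\ge\tfrac12ckH_k^2 .
\]

Now start the orbit at any time within the cycles. The vector $W_p^\top a$ is a multiple of $h$ or of $O^\top h$, with coefficient in $[0,1]$. So at the end of the current cycle the orbit is at $W_0u$, where $u$ is such a multiple of $Zh$ or of $Eh$. In either case $0\le u\le h$ entrywise. During the $j$th later cycle, counted from $j=0$, its norm is at most $|Z^jh|$. Since $\sum_{j\ge0}|Z^jh|^2=H_k$, we get $G\le3k(|h|^2+H_k)\le6kH_k$. Thus $Y^2/G^2\ge cH_k^2\ge c\ln^2T$.

\emph{An accumulator made with negative curvature.}
Here $\kappa\eta T\ge3$. Put $k=\lceil1/(\eta\kappa)\rceil\ge2$ and $r=\lfloor(T-1)/(k+2)\rfloor$. Since $k+2\le5/(2\eta\kappa)$, we have $r\ge\kappa\eta T/6$. In $\R^3$, let $a=e_1$, and let $Q_{ij}$ be the orthogonal projection onto the line spanned by $e_i+e_j$. List $r^{-1/2}Q_{13}$ first. Follow it by $r$ rounds, each consisting of
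\[
Q_{23},\qquad Q_{12}+e_3e_3^\top,\qquad\text{and $k$ copies of }\mathrm{diag}(1,0,2^{1/k}).
\]
These matrices are admissible because $2^{1/k}\le1+\eta\kappa$.

Multiply the backward orbit from time $T$ by $\sqrt r$. After one step it is at $(\frac12,0,\frac12)$. In every round it then passes through $(0,\frac14,\frac14)$ and $(\frac18,\frac18,\frac14)$ and ends at $(\frac18,0,\frac12)$. Its first coordinate equals $\frac18$ throughout the $k$ diagonal steps. Hence $Y\ge k\sqrt r/8$, and $G_T\le1+(1+r(k+2))/(2r)\le k+3$.

An orbit from a time $t<T$ keeps third coordinate zero and norm at most one. It is a multiple of $e_1$ when it next meets $Q_{23}$ or the zero matrix, and then it vanishes. So $G_t\le k+2$. Thus $Y^2/G^2\ge r/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $a$ and $J_t$ from Lemma~\ref{lem:matrices}. Put
\[
\lambda=\frac{L}{|a|},\qquad \Gamma=\frac{\eta^2\lambda^2Y^2}{n^2\sigma^2G_T}=\frac{\delta^2\sigma^2\lambda^2Y^2}{4G_T},
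\]
and choose an integer $p\ge n\Gamma$. The parameter $\theta=(\theta^{(1)},\dots,\theta^{(p)})$ consists of $p$ copies of the space containing $a$. Let $z$ be uniform on $\{\pm1\}^p$, and set
\[
\ell(\theta,z)=-\frac{\lambda}{\sqrt p}\sum_{j=1}^pz^{(j)}\,a\cdot\theta^{(j)},\qquad
R_t(\theta)=\frac1{2\eta}\sum_{j=1}^p\theta^{(j)}\cdot(I-J_t)\theta^{(j)} .
\]
Then (A1) and (A2) hold. The data affect only the mean of $\theta_t$, and $\Var\,\ell(\theta_t,z)=\lambda^2\sigma^2G_t$. Hence $V^*=\lambda^2\sigma^2G$ and $\varepsilon^2\le\delta^2V^*$. By Lemma~\ref{lem:matrices},
\[
\Gamma\ge c\,(\ln^2T+\kappa\eta T)(\delta^2V^*+\varepsilon^2).
\]
It remains to bound each quantity from below by a constant times $\Gamma$. Solving the linear recursion gives
\[
u_j:=a\cdot\theta_T^{(j)}=\frac{\eta\lambda Y}{n\sqrt p}\sum_{i=1}^nz_i^{(j)}+\sigma\sqrt{G_T}\,\zeta_j,
\]
where the $\zeta_j$ are independent standard Gaussians.

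\emph{Divergences.} Omitting an example shifts the mean of every $u_j$ by $\pm\eta\lambda Y/(n\sqrt p)$. By data processing, both divergences are at least $\Gamma/2$.

\emph{Mutual information.} Let $s_j=n^{-1/2}\sum_iz_i^{(j)}$. It has variance one and satisfies $\E e^{ts_j}\le e^{t^2/2}$. Apply the Donsker--Varadhan inequality to the function $ts_ju_j-t^2u_j^2/2$ and optimize over $t$. This gives
\[
I(s_j;u_j)\ge\frac{(\E s_ju_j)^2}{2\,\E u_j^2}=\frac12\cdot\frac{n\Gamma/p}{1+n\Gamma/p}\ge\frac{n\Gamma}{4p}.
\]
The pairs $(s_j,u_j)$ are independent, so $\I\ge n\Gamma/4$.

\emph{Gap.} Let $\phi$ be $\frac12+\tau\ell$ clipped to $[0,1]$. As $\tau\downarrow0$, dominated convergence gives $\gap/\tau\to\eta\lambda^2Y/n$. Clipping does not increase variance, so $0<V_\phi\le\tau^2\lambda^2\sigma^2G_T$. Hence $\gap^2/V_\phi\ge\Gamma/2$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
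Let $s=2n/(\beta L)$ and $h=\varepsilon^2/8\le\frac18$. Set
\[
R_t(\theta)=\frac{L}{2n}\sqrt{\theta^2+s^2},\qquad \ell(\theta,z)=Lz\theta\quad(z\in\{0,1\}),\qquad S=(0,\dots,0,1).
\]
Since $0\le\eta R_t''\le h$, (A1) and (A2) hold. In the variable $u=\theta/s$, the run without $z_n$ is
\[
u_t=F(u_{t-1})+\sqrt{2h}\,\xi_t,\qquad F(u)=u-\frac{hu}{\sqrt{1+u^2}} .
\]
The run with $z_n$ has an additional drift of $-2h$ per step.

The event $\{u_T\ge0\}$ has probability $\frac12$ in the first run, by symmetry. In the second run, $u_T\le-hT+\sqrt{2h}\sum_t\xi_t$, so the event has probability at most $e^{-hT/4}$. By data processing and $\varepsilon^2T\ge100$,
\[
\KL\big(P_S^{\setminus n}\|P_S\big)\ge\frac{hT}{8}-\ln2\ge\frac{\varepsilon^2T}{128}.
\]

It remains to show that $\delta^2V^*=4\max_t\Var\,u_t$ is bounded in the first run. We have
\[
\E[\cosh(u_t/2)\mid u_{t-1}=u]=e^{h/4}\cosh(F(u)/2).
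\]
For $|u|\ge4$, we have $3.8\le|F(u)|\le|u|-0.97h$. Since $\tanh1.9>0.95$, it follows that $\cosh(F(u)/2)\le e^{-0.46h}\cosh(u/2)$. For $|u|<4$, we use $|F(u)|\le|u|$ and $(e^{h/4}-e^{-h/5})\cosh2\le2h$. In both cases, the conditional expectation is at most $e^{-h/5}\cosh(u/2)+2h$. By induction, $\E\cosh(u_t/2)\le11$ for all $t$, and so $\E u_t^2\le80$. Thus $\delta^2V^*+\varepsilon^2\le321$, which completes the proof.
\end{proof}

\end{document}
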